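# The Sample Complexity of Disentangling Latent Dynamics Without a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many unlabelled sequences are needed to recover the individual state variables of a dynamical system from entangled observations. The state consists of $d$ noisy binary factors which start independently, interact sparsely, and are identifiable with a margin $\gamma$. The observations are arbitrary, except that some encoder in a given finite class $\Phi$ maps them back to the state. We show that the answer is $d^{\Theta(\log(1/\gamma))}$, with an upper bound that depends on $\Phi$ only through a factor $\log|\Phi|$. Recovery therefore takes polynomially many samples at every fixed margin, although there are $2^d$ hidden states, but no bound polynomial in both $d$ and $1/\gamma$ exists. The lower bound holds for known dynamics and two candidate encoders, and it disappears if the learner is given a small class of generative models instead. For independent stationary factors with positive autocorrelations, a fourth-order contrast reduces the sample size to $O(d\log|\Phi|)$, up to a logarithm of $d$. Labels would not improve this rate.

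## 1. Introduction

Many learning systems observe a high-dimensional signal $X_0,X_1,\dots$ that is driven by a hidden state $Z_0,Z_1,\dots$ made up of $d$ factors. If each observation determines the current state, then

$$Z_h=\phi^\star_h(X_h)\tag{1}$$

for some *encoder* $\phi^\star$, which one would like to find without ever seeing a state.

Predictive self-supervised learning and reinforcement learning from rich observations approach this task with the same prior knowledge, namely a class $\Phi$ of encoders that contains $\phi^\star$. Neither needs a model of how the observations are generated. This leads to the following question.

> *How many unlabelled sequences does it take to recover the $d$ factors if all that is known about the observations is $\phi^\star\in\Phi$? Is this number polynomial in $d$ and $\log|\Phi|$, as it is with labels, or does it grow with the number of hidden states?*

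**Example 1.1.** A camera films a scene governed by $d$ switches, which flip independently at different rates. An encoder proposes $d$ bits per frame. To check the joint law of these bits, one would have to test a distribution on $2^d$ points. Checking them one or two at a time is cheap but can mislead. A complicated function of many slow switches changes quickly and is almost uncorrelated with each of them, so it can pass for a fast switch that the encoder has missed. ◆

With unlimited data the problem is well understood. Independent snapshots do not identify the factors [8], whereas temporal dependence does, both for independent factors [7, 19] and for interacting ones [21]. The known sample bounds for decoding a discrete state under (1) are polynomial in the number of states [5, 16], which here is $2^d$. Misra, Liu, Jin and Langford [17] obtain bounds polynomial in $d$ when the observation splits into parts that are each emitted by a single factor. To our knowledge, no subexponential bound was known for arbitrarily entangled observations.

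We make three contributions.

**Polynomial Sample Complexity at Every Fixed Margin.** For sparse noisy dynamics with identifiability margin $\gamma$, about $d^{O(\log(2/\gamma))}\log|\Phi|$ short episodes suffice to recover all factors up to order and sign (Theorem 1).

**A Matching Lower Bound.** Every learner needs $d^{\Omega(\log(1/\gamma))}$ episodes, even if it knows the dynamics and $|\Phi|=2$ (Theorem 2). With a class of generative models, the dependence on $d/\gamma$ is polynomial (Corollary 1).

**The Supervised Rate for Persistent Factors.** If the factors are independent, stationary and positively autocorrelated, then labels do not improve the worst-case rate (Theorem 3).

Section 2 describes the arguments informally and Section 3 fixes the model. Sections 4, 5 and 6 contain the three results, and Section 7 concludes. The longer technical proofs are in the appendix.

## 2. Summary of Contribution

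### 2.1. Recovery (Theorem 1)

A candidate encoder, together with candidate dynamics, claims that certain formulas give the best predictions forwards and backwards in time. We test these claims against a dictionary of rival predictors.

Noise makes every forward prediction close to a polynomial of degree $O(\log(2/\gamma))$ in the true state. Hence each bit of a candidate that passes the tests is roughly a simple function of that state. Alternating forward and backward predictions then halves the remaining error in every round, at almost no cost in the size of the dictionary. This lets us select a candidate that is an invertible recoding of the true initial state.

Finally, we flip a few bits of that recoding and compare likelihoods of the next observation. The unknown emission cancels from the ratio. What remains forces the candidate's next state to be an affine function of the true one, and hence a signed permutation of it.

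### 2.2. Hardness (Theorem 2)

We construct the impostor of Example 1.1 as the sign of a Gaussian field on the cube. Its covariance is flat to high order at two places: the typical overlap of unrelated states, and the typical overlap of consecutive states. The first property hides it from comparisons between episodes, and the second from comparisons within an episode.

### 2.3. Persistent Factors (Theorem 3)

If all autocorrelations are positive, a feature that depends on a factor tends to change when that factor changes. The evidence from different factors adds up without cancellation. A single cross-cumulant therefore penalises every function of the factors found so far.

### 2.4. Notation

We write $Q=\{\pm1\}^d$ with $d\ge2$. For $z\in Q$, the points $z^S$ and $z^l$ arise by flipping the coordinates in $S$ and the coordinate $l$. The letter $\sigma$ denotes a signed permutation of coordinates. Integers $k\ge2$, $H\ge1$ and a real $B\ge1$ are fixed throughout. Positive constants $c,C$ depend only on $(k,B,H)$ and may change between occurrences. We take $\gamma\in(0,1]$ and $\varepsilon,\alpha\in(0,1)$.

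## 3. Modelling Factored States and Their Observations

### 3.1. Basic Notions and Assumptions

**Definition 1 (Latent Model).** A *latent model* $M$ is a Markov chain $Z_0,\dots,Z_H$ in $Q$ with

$$\mathbb P(Z_h=z'\mid Z_{h-1}=z)=\prod_{i=1}^d\frac{\exp(\theta_{h,i}(z)z_i')}{2\cosh\theta_{h,i}(z)},\qquad|\theta_{h,i}|\le B.$$

Each $\theta_{h,i}$ depends on a set $\mathrm{pa}_h(i)$ of at most $k$ coordinates, and each coordinate lies in at most $k$ of the sets $\mathrm{pa}_h(1),\dots,\mathrm{pa}_h(d)$. The law of $Z_0$ has the same product form with constants $\theta_{0,i}$.

Given the past, every bit takes either value with probability at least $\eta:=1/(1+e^{2B})$. The parent sets and the functions $\theta_{h,i}$ are unknown to the learner.

**Definition 2 ($\gamma$-Separated).** A latent model is *$\gamma$-separated* if the following hold.

- **(M1)** For every $l$ there is a probability vector $(b_{l,i})_i$ such that $\sum_ib_{l,i}|\theta_{1,i}(y)-\theta_{1,i}(z)|\ge\gamma$ whenever $y_l\ne z_l$.
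- **(M2)** For all $h\ge1$ and $v\in\mathbb R^d$, we have $\max_{y,l}|\langle v,\theta_h(y)-\theta_h(y^l)\rangle|\ge\gamma\|v\|_\infty$.

Condition (M1) holds for some $\gamma$ exactly when distinct initial states have distinct futures. Condition (M2) holds for some $\gamma$ exactly when $1,\theta_{h,1},\dots,\theta_{h,d}$ are linearly independent, which is the variability condition of [10].

**Example 3.1.** Both conditions hold if $\theta_{h,i}(z)=\beta_iz_i+\iota_i(z)$, where the interaction $\iota_i$ does not involve $z_i$ and $|\beta_i|\ge\gamma+k\max_j\|\iota_j\|_\infty$. They also hold for the noisy circuit $\theta_h(z)=\gamma\,(z_1,z_1z_2,z_3,z_3z_4,\dots)$. In both cases the margin is independent of $d$. ◆

Given the states, the observations $X_h\sim E_h(\cdot\mid Z_h)$ are drawn independently from unknown kernels on an arbitrary measurable space. Our only assumption on these kernels is that (1) holds almost surely for some $\phi^\star=(\phi_0^\star,\dots,\phi_H^\star)$ in a known finite class $\Phi$. The learner sees $n$ independent episodes $(X_0,\dots,X_H)$ and returns an encoder $\psi$, whose error is

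$$\operatorname{err}(\psi)=\max_{1\le h\le H}\ \min_\sigma\ \mathbb P\big(\psi_h(X_h)\ne\sigma Z_h\big).$$

All $d$ bits must therefore be right at once. Time $0$ is excluded because the initial state is in general identifiable only up to an invertible recoding, such as $(z_1,z_2)\mapsto(z_1,z_1z_2)$.

### 3.2. Smoothing and Stable Read-Out

Let $p_h(z,z')=\mathbb P(Z_{h-1}=z,Z_h=z')$. We use three elementary facts.

- **(F1)** Flipping one coordinate of $z$ changes $\mathbb P(Z_{h-1}=z)$, the transition probability from $z$ to $z'$, and $p_h(z,z')$ by a factor of at most $C$.
- **(F2)** The difference $\Delta_h(y,l):=\theta_h(y)-\theta_h(y^l)$ depends on $y$ only through the set $N_h(l):=\{l\}\cup\bigcup_{i:\,l\in\mathrm{pa}_h(i)}\mathrm{pa}_h(i)$, which has at most $k^2$ elements.
- **(F3)** Under (M2), the $j$th unit vector equals $\sum_{y,l}a_j(y,l)\Delta_h(y,l)$ for some coefficients with $\sum_{y,l}|a_j(y,l)|\le1/\gamma$.

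For (F3), note that (M2) compares two support functions. It says that the absolutely convex hull of the $\Delta_h(y,l)$ contains the $\ell_1$-ball of radius $\gamma$.

For $g:Q\to\mathbb R$, let $g^{\le D}$ be its orthogonal projection onto the polynomials of degree at most $D$, in $L^2$ of the law of $Z_0$. Put $\omega=1-(\eta/k)^k$.

**Lemma 1 (Smoothing).** *Let $\zeta$ be a function of $X_1$ with $|\zeta|\le1$ and $\mathbb P(\zeta\ne0)\le\delta$, and let $g(z)=\mathbb E[\zeta\mid Z_0=z]$. For every integer $D\ge0$,*

$$\|g-g^{\le D}\|_2^2\le\omega^D\delta\qquad\text{and}\qquad\|g^{\le D}\|_2^2\le(3/\eta)^D\delta^{3/2}.$$

*Proof.* See Appendix A.2. □

The forward and backward predictions of a model are

$$m_i(z)=\tanh\theta_{1,i}(z),\qquad\pi_{y,l}(z')=\mathbb P\big(Z_0=y\text{ on }N_1(l)\mid Z_1=z'\big).$$

Each bit of a state can be read off these predictions, with a loss that does not depend on $d$.

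**Lemma 2 (Read-Out).** *There is $L=C\gamma^{-2}\ge1$ such that every $\gamma$-separated model admits $Q$-valued maps $\Gamma_0,\Gamma_1$ with the following property. For any random $W\in Q$, any random arrays $u,v$, and any $j$,*

$$\mathbb P(\Gamma_0(u)_j\ne W_j)\le L\max_i\mathbb E\big(u_i-m_i(W)\big)^2,$$

$$\mathbb P(\Gamma_1(v)_j\ne W_j)\le L\max_{y,l}\mathbb E\big(v_{y,l}-\pi_{y,l}(W)\big)^2 .$$

*Proof.* See Appendix A.3. □

## 4. A Recovery Theorem for Arbitrarily Entangled Factors

### 4.1. Overview of the Learner

The learner has a tolerance $\tau$ and a degree $D$, both chosen in the proof of Theorem 1. Its first two steps do not involve the data.

**(a) A finite family of models.** For each choice of parent sets, divide the possible tables of $\theta$ into cubes of side $\alpha\varepsilon/(2n(H+1)d)$. Keep one $\gamma$-separated model from each cube that contains one. The resulting family $\mathcal M$ satisfies $\log|\mathcal M|\le Cd\log(nd/(\alpha\varepsilon))$. Coupling the bits one at a time shows that every $\gamma$-separated model is within total variation $\alpha\varepsilon/(2n)$ of a member of $\mathcal M$.

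**(b) Dictionaries.** For $M\in\mathcal M$, take an $\omega^{D/2}$-net of the $L^2$ unit ball of polynomials of degree at most $D$, under the initial law of $M$. Clip its members to $[-1,1]$ and call the result $\mathcal H_M$. We can ensure $\log|\mathcal H_M|\le(d+1)^D\log(3\omega^{-D/2})$.

A tilde marks objects that belong to a second model $\tilde M$. For all $M,\tilde M\in\mathcal M$ and $u^0\in\mathcal H_M^d$, define for $0\le t\le t_*:=\lceil\log_2(1/\tau)\rceil$

$$\begin{aligned}F^t&=\tilde\Gamma_0\circ u^t,&v^t_{y,l}(z')&=\mathbb P_M\big(F^t(Z_0)=y\text{ on }\tilde N_1(l)\mid Z_1=z'\big),\\ \bar F^t&=\tilde\Gamma_1\circ v^t,&u^{t+1}_i(z)&=\mathbb E_M\big[\bar F^t_i(Z_1)\mid Z_0=z\big].\end{aligned}\tag{2}$$

Let $\mathcal P$ contain all the functions $u^t_i$ and $v^t_{y,l}$. Let $\mathcal F$ contain all the maps $F^t$ and all signed permutations. Each sequence (2) is determined by $(M,\tilde M,u^0)$, so

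$$\log(|\mathcal P||\mathcal F|)\le C\big(\log|\mathcal M|+d\max_M\log|\mathcal H_M|+d\log d+\log(1+t_*)\big).\tag{3}$$

**(c) Tests.** A *candidate* is a pair $(\psi,\tilde M)\in\Phi\times\mathcal M$. Put $W_h=\psi_h(X_h)$ and $\tilde R_{h,S}(w,w')=\tilde p_h(w^S,w')/\tilde p_h(w,w')$. The candidate *survives* if each of the following variables has sample mean in $[-\tau,\tau]$:

- **(T1)** $\big(W_{1,i}-\tilde m_i(W_0)\big)\big(\tilde m_i(W_0)-f(\phi_0(X_0))\big)$;
- **(T2)** $\big(\mathbf 1\{W_0=y\text{ on }\tilde N_1(l)\}-\tilde\pi_{y,l}(W_1)\big)\big(\tilde\pi_{y,l}(W_1)-f(\phi_1(X_1))\big)$;
- **(T3)** $\xi(W_{h-1}^S,X_h)-\tilde R_{h,S}(W_{h-1},W_h)\,\xi(W_{h-1},X_h)$;
- **(T4)** $\mathbf 1\{(W_{h,i},W_{h,j})=s\}-\mathbb P_{\tilde M}\big((Z_{h,i},Z_{h,j})=s\big)$.

Here $\phi\in\Phi$, $f\in\mathcal P$, $|S|\le k^2$, $s\in\{\pm1\}^2$, and the other indices take all possible values. In (T3), $\xi$ ranges over the functions

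$$\xi(w,x)=\operatorname{sign}\Big(q(w^S,\phi_h(x))-q(w,\phi_h(x))\,\tilde R_{h,S}(w,\psi_h(x))\Big),\tag{4}$$

where $q(w,z')=\mathbf 1\{F(G(w))=w\}\,p^M_h(G(w),z')$ with $F,G\in\mathcal F$ and $M\in\mathcal M$.

By (F1), all these variables are bounded by $C$. They have mean zero for the true candidate. For (T1) and (T2) this is the defining property of conditional expectation. For (T3) it follows by substituting $z\mapsto z^S$, because $X_h$ is independent of $Z_{h-1}$ given $Z_h$.

**(d) Selection.** Return a surviving encoder $\psi$ such that, for every surviving encoder $\phi$, some $G\in\mathcal F$ makes the sample frequency of $\phi_0(X_0)\ne G(\psi_0(X_0))$ at most $14dL\tau$. If there is none, return any encoder.

### 4.2. Main Theorem

**Theorem 1.** *For every $\gamma$-separated latent model and all emissions with $\phi^\star\in\Phi$, the learner returns $\psi\in\Phi$ with $\operatorname{err}(\psi)\le\varepsilon$, with probability at least $1-\alpha$, from*

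$$n=\Big\lceil d^{\,C\log(2/\gamma)}\ \varepsilon^{-2}\log\frac{2|\Phi|}{\alpha\varepsilon}\Big\rceil\quad\text{episodes.}$$

*Proof.* By (a), it suffices to reach error $\varepsilon/2$ with probability $1-\alpha/2$ when the true model $M$ lies in $\mathcal M$. Suppose for now that all sample means in (c) and (d) are within $\tau$ of their expectations. Then the true candidate survives, and for every survivor the variables (T1)–(T4) have expectations in $[-2\tau,2\tau]$.

We first show that every survivor $(\psi,\tilde M)$ satisfies

$$\mathbb P\big(W_0\ne F(Z_0)\big)\le13dL\tau\qquad\text{for some }F\in\mathcal F.\tag{5}$$

Let $g_i=\mathbb E[W_{1,i}\mid Z_0]=\mathbb E[W_{1,i}\mid X_0]$. Expand $\|g_i-f(Z_0)\|_2^2$ around $\tilde m_i(W_0)$. The cross term is twice the mean of (T1) with $\phi=\phi^\star$, so

$$\|\tilde m_i(W_0)-f(Z_0)\|_2^2\le\|g_i-f(Z_0)\|_2^2+4\tau\qquad(f\in\mathcal P).\tag{6}$$

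In the same way, (T2) gives

$$\|\tilde\pi_{y,l}(W_1)-f(Z_1)\|_2^2\le\big\|\mathbb P(W_0=y\text{ on }\tilde N_1(l)\mid Z_1)-f(Z_1)\big\|_2^2+4\tau.\tag{7}$$

By Lemma 1 we can choose $u^0\in\mathcal H_M^d$ with $\|g_i-u_i^0\|_2^2\le4\omega^D$ for all $i$. Follow the sequence (2) from this $u^0$, and put

$$e_t=\max_j\mathbb P\big(W_{0,j}\ne F^t_j(Z_0)\big),\qquad\bar e_t=\max_j\mathbb P\big(W_{1,j}\ne\bar F^t_j(Z_1)\big).$$

Lemma 2 for $\tilde M$, combined with (6), (7) and Jensen's inequality, yields

$$e_0\le4L(\omega^D+\tau),\qquad\bar e_t\le L(k^2e_t+4\tau).\tag{8}$$

Let $D_1$ be the least integer with $\omega^{D_1}\le(4kL)^{-2}$, and define $\delta_*$ by $(3/\eta)^{D_1}\delta_*^{1/2}=(4kL)^{-2}$. Then $\delta_*\ge(\gamma/2)^C$. If $\bar e_t\le\delta_*$, apply Lemma 1 at degree $D_1$ to $\zeta=(W_{1,i}-\bar F_i^t(Z_1))/2$. This gives $\|g_i-u_i^{t+1}\|_2^2\le\bar e_t/(2k^2L^2)$. By (6), Lemma 2 and (8),

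$$e_{t+1}\le e_t/2+6L\tau.\tag{9}$$

Put $e_*=\delta_*/(2k^2L)$. Let $D$ be the least integer with $8L\omega^D\le e_*$, so that $D\le C\log(2/\gamma)$, and require $12L\tau\le e_*$. By (8) and (9), induction gives $e_t\le e_*$ and $\bar e_t\le\delta_*$ for all $t\le t_*$. Hence $e_{t_*}\le2^{-t_*}+12L\tau\le13L\tau$, and a union bound over coordinates proves (5).

By (5), the true encoder is eligible in (d). Let $\psi$ be the encoder returned. Applying (d) with $\phi=\phi^\star$, and (5) to $\psi$, we find $F,G\in\mathcal F$ with

$$\mathbb P\big(W_0\ne F(Z_0)\text{ or }Z_0\ne G(W_0)\big)\le28dL\tau.$$

The next lemma, proved in Appendix A.4, turns such a recoding into recovery of the individual factors one step later.

**Lemma 3.** *Suppose that a candidate's variables (T3) and (T4) have expectations in $[-2\tau,2\tau]$, and that $F,G\in\mathcal F$ satisfy*

$$\mathbb P\big(W_{h-1}\ne F(Z_{h-1})\text{ or }Z_{h-1}\ne G(W_{h-1})\big)\le\delta.$$

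*Then $\mathbb P(W_h\ne\sigma Z_h)\le(d/\gamma)^C(\delta+\tau)$ for some signed permutation $\sigma$.*

Apply the lemma at $h=1$, and then at $h=2,\dots,H$ with $(F,G)=(\sigma,\sigma^{-1})$ from the preceding step. We obtain $\operatorname{err}(\psi)\le(d/\gamma)^C\tau$. For a large enough constant $C'$, the choice $\tau=\varepsilon(d/\gamma)^{-C'}$ makes this at most $\varepsilon/2$ and also gives $12L\tau\le e_*$.

It remains to justify the assumption on the sample means. By (3), the logarithm of their number is at most $2\log|\Phi|+d^{C\log(2/\gamma)}\log(2n/(\alpha\varepsilon))$. Since $\tau^{-2}\le d^{C\log(2/\gamma)}\varepsilon^{-2}$, Hoeffding's inequality and a union bound show that the stated $n$ suffices. □

### 4.3. An Extension to Learners With a Generative Model

**Corollary 1.** *Suppose the learner is given a finite class $\mathcal K$ of tuples $(E_0,\dots,E_H)$, each with an encoder satisfying (1), and that $\mathcal K$ contains the true emissions. Then $(d/\gamma)^C\varepsilon^{-2}\log(2|\mathcal K|/(\alpha\varepsilon))$ episodes suffice for error $\varepsilon$ with probability $1-\alpha$.*

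*Proof.* Again assume $M\in\mathcal M$, and let $\tau$ be as above. Given $m$ distributions that include the true one, the minimum distance estimate has total variation error $O(\sqrt{\log(2m/\alpha)/n})$ with probability $1-\alpha/2$ [4, Ch. 6]. Applied to $\mathcal K\times\mathcal M$, it returns a candidate whose episode law $\tilde{\mathbb P}$ is within $c\tau$ of $\mathbb P$.

The variables (T1)–(T4) of this candidate are bounded and centred under $\tilde{\mathbb P}$. Their means under $\mathbb P$ therefore lie in $[-2\tau,2\tau]$, without any union bound over the dictionaries, and (5) provides $F$. Exchanging the roles of $\mathbb P$ and $\tilde{\mathbb P}$ provides $G$. Now apply Lemma 3 as before. □

### 4.4. Related Work

Hyvärinen and Morioka [7] and Schell and Oberhauser [19] prove identifiability by taking mixed derivatives of a two-time log-density, which removes the terms that involve only one time point. Lemma 3 uses a finite-difference form of this device. The affine relation that it produces between sufficient statistics is, at the population level, due to Khemakhem et al. [10]. These works give no bound on the sample size.

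Lyu and Fu [14] and Jiang [9] give finite-sample analyses of contrastive nonlinear ICA. They assume an observed auxiliary variable and smooth mixing, and their bounds involve regularity constants of the contrastive problem. Here the conditioning variable is itself hidden and the emission is arbitrary. Moreover, the mutual information between frames can be of order $d$, while distribution-free methods can certify only $O(\log n)$ nats [15]. This is why (T3) uses only local likelihood ratios.

The algorithms of [5, 16, 17] also explore, which we do not consider. The hardness results of Amortila et al. [1] concern policy learning under latent dynamics, whereas our lower bound involves neither actions nor rewards.

For independent Gaussian factors with a common autocorrelation, Klindt, LeCun and Balestriero [11] prove exact and approximate identifiability for an objective that uses only an encoder. They report that, with unequal autocorrelations, a harmonic of a slow factor can displace a fast factor; see also [22]. Sprekeler, Zito and Wiskott [20] remove harmonics through an explicit nonlinear expansion of the sources already found. Section 6 achieves this for binary factors with one covariance.

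The low-degree dictionary follows Linial, Mansour and Nisan [13]. The alternation (2) is a form of co-training under expansion [2, 3], used here to generate tests. The coupling behind Lemma 1 is of the kind studied in [12].

## 5. The Exponent Cannot Be Improved in Order

**Theorem 2.** *Let $d\ge5$, $\gamma\le1/32$ and $r=\lfloor\log_{32}(1/\gamma)\rfloor$. There are a $\gamma$-separated model $M$ and a class $\Phi$ of two encoders with the following property. If a learner attains $\operatorname{err}\le1/10$ with probability at least $2/3$ for all emissions with $\phi^\star\in\Phi$, then*

$$n>\frac1{200}\Big(\frac{d-1}{2r}\Big)^{r/2}-\lceil100\,d\log d\rceil .\tag{10}$$

*The learner may know $M$ and may return encoders outside $\Phi$. In particular, $n\ge d^{\,c\log(1/\gamma)}$ whenever $e^{-\sqrt d}\le\gamma\le2^{-40}$ and $d$ exceeds an absolute constant.*

*Proof.* Put $m=d-1$ and

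$$K(t)=\frac1{c_r}\int_0^t\big(s(s+\tfrac12)\big)^{r-1}\,ds,$$

where $c_r$ is chosen so that $K(1)=1$. Then $1/(2r-1)\le c_r\le(3/2)^{r-1}$. The polynomial $K$ has nonnegative coefficients and no terms of degree below $r$. With $\varrho=K(-\frac12)$, it follows that

$$|K(t)|\le|t|^r,\qquad|K(t)-\varrho|\le2|t+\tfrac12|^r\qquad(|t|\le1).\tag{11}$$

The integrand has constant sign on $(-\frac12,0)$, and $|s(s+\frac12)|\ge3/64$ on $[-\frac38,-\frac18]$. Hence $8\cdot32^{-r}\le|\varrho|\le\frac12$, and $\rho:=\frac2\pi\arcsin\varrho$ satisfies $\gamma\le|\rho|\le\frac13$.

*The model.* Write $Z_h=(Y_h,V_h)\in\{\pm1\}^m\times\{\pm1\}$, with $Z_0$ uniform. In the first step all bits evolve independently, with autocorrelation $-\frac12$ for those of $Y$ and $\rho$ for $V$. For $h\ge2$ take $\theta_h(z)=(z_1,\dots,z_{d-1},z_1z_2)$. This model is $\gamma$-separated, and its states after time $1$ depend on $(Z_0,Z_1)$ only through $Y_1$.

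*The emissions.* Observations are triples $(y,v,v')$, and $\Phi$ consists of $\phi(y,v,v')=(y,v)$ and $\phi'(y,v,v')=(y,v')$. By the Schur product theorem, there is a centred Gaussian field $g$ on $\{\pm1\}^m$ with covariance $K(\langle y,y'\rangle/m)$. In the first world, $g$ is drawn once and

$$X_h=(Y_h,V_h,\operatorname{sign}g(Y_h))\quad(h\le1),\qquad X_h=(Y_h,V_h,V_h)\quad(h\ge2).$$

The second world exchanges the last two entries. For every realisation of $g$, the true encoder is $\phi$ in the first world and $\phi'$ in the second.

Define a *reference law* from the first world by replacing the two signs in each episode with an independent copy of $(V_0,V_1)$. This law is invariant under the exchange.

*Both worlds are close to the reference law.* Consider $N$ episodes and condition on their states. The $2N$ values $g(Y_0),g(Y_1)$ are Gaussian with some covariance $\Sigma$. By Sheppard's arcsine formula, the reference law arises if $\Sigma$ is replaced by the block-diagonal matrix $\Sigma_0$ with blocks $\left(\begin{smallmatrix}1&\varrho\\\varrho&1\end{smallmatrix}\right)$.

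The overlap $\langle y,y'\rangle/m$ of two of these states is an average of $m$ independent signs. Its mean is $0$ across episodes and $-\frac12$ within an episode. By Hoeffding's inequality, its central moment of order $2r$ is at most $2(2r/m)^r$. Thus (11) gives

$$\mathbb E\|\Sigma-\Sigma_0\|_F^2\le\big(4N(N-1)+8N\big)\cdot2(2r/m)^r\le16N^2(2r/m)^r.$$

Put $\Delta=\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F\le2\|\Sigma-\Sigma_0\|_F$. If $\Delta\le\frac12$, the relative entropy of the two Gaussians is at most $\Delta^2/2$. By Pinsker's inequality in that case, and trivially otherwise, their total variation distance is at most $2\Delta$. Each world, averaged over $g$, is therefore within $16N(2r/m)^{r/2}$ of the reference law.

*A learner would tell them apart.* Suppose (10) fails. Take $n'=\lceil100d\log d\rceil$ held-out episodes and $N=n+n'$, so that the last distance is at most $0.08$. Let $\mathcal A$ be the event that, for some $\sigma$, the learned encoder satisfies $\psi_1(X_1)=\sigma\phi(X_1)$ on at least $4/5$ of the held-out episodes. Define $\mathcal A'$ in the same way with $\phi'$.

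Each event has probability at least $2/3-e^{-n'/50}$ in its own world. Under the reference law both have probability above $0.57$, so $\mathcal A\cap\mathcal A'$ has probability above $0.14$.

On this intersection, some $\sigma$ satisfies $\phi(X_1)=\sigma\phi'(X_1)$ on at least $3/5$ of the held-out episodes. Under the reference law $X_1$ is uniform, so for fixed $\sigma$ this equality has probability at most $\frac12$. Hoeffding's inequality bounds the probability of the intersection by $2^dd!\,e^{-n'/50}\le(2/d)^d<0.02$, a contradiction.

For the last assertion, the conditions on $\gamma$ give $r\ge8$ and $(d-1)/(2r)\ge\sqrt d$. The right side of (10) then exceeds $d^{r/5}$ for large $d$. □

## 6. A Cross-Cumulant as Contrast Function

For $H=1$, the hard instance above has independent stationary factors and the same emission at both times. It also has negative autocorrelations. Ruling these out removes the difficulty.

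**Definition 3 (Persistent).** Let $H=1$. The data are *$\gamma$-persistent* if $E_0=E_1$, the state $Z_0$ is uniform, and $Z_{1,i}=Z_{0,i}U_i$. Here the signs $U_i$ are independent of each other and of $Z_0$, with unknown means $\rho_i\in[\gamma,\bar\rho]$, where $\bar\rho=\tanh B$.

Let $\mathcal G$ be a finite class of $\pm1$-valued functions that contains the coordinates $g_1^\star,\dots,g_d^\star$ of the true encoder. The coordinates of the members of $\Phi$ provide such a class with $|\mathcal G|\le d|\Phi|$. For a $\pm1$-valued $g$ and $J\subsetneq\{1,\dots,d\}$, put $U_g=g(X_0)g(X_1)$ and

$$A_J(g)=\operatorname{Cov}\big(g(X_0),g(X_1)\big)-\frac1{1-\bar\rho^2}\operatorname{Cov}\Big(U_g,\sum_{i\in J}U_i\Big).\tag{12}$$

The first term rewards slowness, and the second penalises changing together with the factors in $J$. We write

$$\rho_J=\max_{i\notin J}\rho_i,\qquad\operatorname{dist}(g,g')=\min_\pm\mathbb P\big(g(X_0)\ne\pm g'(X_0)\big),\qquad\delta_1=(\gamma/2)^{(1+\bar\rho)/(1-\bar\rho)}.$$

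**Lemma 4.** *For $\gamma$-persistent data the following hold.*

1. *We have $A_J(g)\le\rho_J$ for all $g$, and $A_J(g_i^\star)=\rho_i$ for $i\notin J$.*
2. *If $A_J(g)\ge\rho_J-s$, then $\operatorname{dist}(g,g_i^\star)\le Cs/\gamma$ for some $i\notin J$.*
3. *If $\delta=\operatorname{dist}(g,g_i^\star)\le\delta_1$, then $\mathbb E[U_i-U_g]\ge2\gamma\delta$.*

*Proof.* See Appendix A.5. □

Choose $t=c\gamma\delta_1$ so that $s=5t$ in part 2 gives a distance of at most $\delta_1/10$.

**Algorithm.** Start with an empty list of features. Until it has $d$ entries, repeat the following with $n_0$ fresh pairs.

1. Compute the sample version $\hat A$ of (12), with $\sum_{i\in J}U_i$ replaced by the sum of $U_g$ over the listed features.
2. Collect all $g\in\mathcal G$ with $\hat A(g)\ge\max_{\mathcal G}\hat A-3t$. Group together those at sample distance below $1/4$, and pick one representative from each group.
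3. For each representative, consider the members of $\mathcal G$ within sample distance $\delta_1/2$ of it. Add to the list one that maximises the sample mean of $U_g$.

**Theorem 3.** *For $\gamma$-persistent data, the algorithm attains error $\varepsilon$ with probability at least $1-\alpha$ from*

$$(2/\gamma)^C\,\frac d\varepsilon\,\log\frac{|\mathcal G|}\alpha$$

*pairs. Conversely, for $\varepsilon\le1/32$, $\alpha<1/5$ and every integer $T\ge1$, there is a class of size $d2^T$ for which $dT/(64\varepsilon)$ pairs are needed, even if their states are revealed.*

*Proof.* See Appendix A.6. □

## 7. Conclusion

We have determined the order of the exponent in the sample complexity of recovering sparsely interacting binary factors from a class of encoders. It is logarithmic in the inverse margin. A class of generative models makes the exponent constant, and independent persistent factors can be learned at the supervised rate.

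Theorem 1 is a statistical result, and its learner is not computationally efficient. It assumes binary factors, a product initial law and a fixed horizon, and the constants in the exponents of Theorems 1 and 2 do not match. Continuous factors, long trajectories with dependent states, and exploration remain open.

## Appendix A. Technical Lemmas and Proofs

### A.1. Three Facts on Functions on the Cube

- **(B1)** Under a product law on $Q$ whose marginal probabilities are at least $\eta$, polynomials of degree at most $D$ satisfy $\|f\|_4\le(3/\eta)^{D/2}\|f\|_2$ [18, Ch. 10].
- **(B2)** Under the uniform law, $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$ for $\rho\in[0,1]$ [18, Ch. 9].
- **(B3)** Under the uniform law, suppose that $f:Q\to\{\pm1\}$ and $\|f-\ell\|_2^2\le\kappa$ for a linear form $\ell$. Then $f$ differs from some $z_i$ or $-z_i$ with probability $O(\kappa)$, with an absolute constant [6].

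### A.2. Proof of Lemma 1

Mark each edge $(l,i)$ with $l\in\mathrm{pa}_1(i)$ independently with probability $\eta/k$. Call $i$ *reset* if an edge into $i$ is marked. These events are independent and have probabilities $r_i\le\eta$.

If $i$ is reset, draw $Z_{1,i}$ uniformly. Otherwise draw it from $(\mathbb P(Z_{1,i}=\cdot\mid Z_0)-r_i/2)/(1-r_i)$, which is a probability vector. This reproduces the transition law.

Call $l$ *hidden* if all edges out of $l$ are marked. These events are also independent, and each has probability at least $1-\omega$. A coordinate that is not reset has no hidden parent. So, given the marks and the unhidden coordinates of $Z_0$, the observation $X_1$ is independent of the hidden ones.

Expand $f=g-g^{\le D}$ in the orthonormal product basis. Averaging over the hidden coordinates deletes every term that involves one of them. Each term involves more than $D$ coordinates, so it is retained with probability at most $\omega^D$. By Cauchy–Schwarz,

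$$\|f\|_2^2=\mathbb E[f(Z_0)\zeta]\le\omega^{D/2}\|f\|_2\,\delta^{1/2}.$$

For the second bound, Hölder's inequality and (B1) give

$$\|g^{\le D}\|_2^2=\mathbb E[g^{\le D}(Z_0)\zeta]\le\delta^{3/4}(3/\eta)^{D/2}\|g^{\le D}\|_2.\qquad\square$$

### A.3. Proof of Lemma 2

Put $|u|_j=\sum_ib_{j,i}|u_i|$, and let $\Gamma_0(u)_j=y_j$ for a minimiser $y\in Q$ of $|m(y)-u|_j$. The derivative of $\tanh$ is at least $c$ on $[-B,B]$. So if $y_j\ne W_j$, then (M1) gives

$$c\gamma\le|m(y)-m(W)|_j\le2|u-m(W)|_j.$$

Squaring and applying the inequalities of Markov and Jensen proves the first bound.

By (F1), all $\pi_{y,l}$ are at least some constant $c_0>0$. Since $Z_0$ has a product law, the ratio $p_1(z,z')/p_1(z^l,z')$ is the same for all $z$ that agree with $y$ on $N_1(l)$. Summing over these $z$ gives

$$\log\pi_{y,l}(z')-\log\pi_{y^l,l}(z')=\langle\Delta_1(y,l),z'\rangle+c(y,l),$$

where $c(y,l)$ does not depend on $z'$. By (F3),

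$$z_j'=\sum_{y,l}a_j(y,l)\big[\log\pi_{y,l}(z')-\log\pi_{y^l,l}(z')-c(y,l)\big].$$

Define $\Gamma_1(v)_j$ as the sign of this expression with $\max(v,c_0)$ in place of $\pi(z')$. A wrong sign requires the expression to move by at least $1$. The logarithm is Lipschitz on $[c_0,\infty)$ and $\sum|a_j|\le1/\gamma$, so the inequalities of Minkowski and Markov prove the second bound. □

### A.4. Proof of Lemma 3

Write $Z,W$ for the variables at time $h-1$ and $Z',W',X'$ for those at time $h$, and drop the index $h$. Let $\kappa=\sum_{z'}E(\cdot\mid z')$. By (1), the pair $(Z,X')$ has density $p(z,\phi^\star(x))$ with respect to counting measure times $\kappa$. Define $q$ as in (4) from $F$, $G$ and the true model.

*Step 1: the claimed likelihood ratios are nearly correct.* Let $\nu$ be the measure with density $q(w,\phi^\star(x))$. Its mass is at most $1$, since $G$ is injective on $\{w:F(G(w))=w\}$. Both $\nu$ and the law of $(W,X')$ dominate the law of $(W,X')$ restricted to the event $\{W=F(Z),Z=G(W)\}$. Their $L^1$ distance is therefore at most $2\delta$.

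Integrate (T3), with $\phi=\phi^\star$, against $\nu$, and substitute $w\mapsto w^S$ in its first term. By the choice of $\xi$,

$$\sum_w\int\big|q(w^S,\phi^\star(x))-q(w,\phi^\star(x))\tilde R_S(w,\psi(x))\big|\,\kappa(dx)\le2\tau+C\delta.\tag{13}$$

Call $(z,x)$ *regular* if $G(F(z))=z$ and, with $w=F(z)$ and $z'=\phi^\star(x)$,

$$q(w^S,z')>0\quad\text{and}\quad\Big|\log\frac{q(w^S,z')}{q(w,z')}-\log\tilde R_S(w,\psi(x))\Big|\le\frac\gamma{8d}\qquad\text{for all }|S|\le k^2.\tag{14}$$

The set $\{z:G(F(z))=z\}$ has probability at least $1-\delta$. On it, $F$ is injective and $q(F(z),z')=p(z,z')$. As $\tilde R_S\ge c$, a violation of (14) makes the corresponding integrand in (13) at least $c(\gamma/d)p(z,z')$. Summing over $S$ shows that $(Z,X')$ is irregular with probability at most $\delta':=(d/\gamma)^C(\delta+\tau)$.

*Step 2: an affine relation.* For fixed $z$, the first logarithm in (14) is affine in $z'$. The second is affine in $\psi(x)$, with slope $\tilde\theta(w^S)-\tilde\theta(w)$. By (F2), every $\tilde\Delta(y,l)$ is the difference of two such slopes, for sets contained in $\tilde N(l)$. By (F3), there are affine functions $\ell_{z,j}$ with

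$$|\psi(x)_j-\ell_{z,j}(\phi^\star(x))|\le\iota:=\frac1{4d}\qquad\text{whenever }(z,x)\text{ is regular.}\tag{15}$$

*Step 3: each candidate bit follows one true bit.* Call $z$ *good* if the probability of irregularity given $Z=z$ is below a small constant $\beta<\eta^2$. Fix a good $z$ and an index $j$.

Given $Z=z$, the state $Z'$ has a product law. Under it, the set on which $\ell_{z,j}$ is within $\iota$ of $\{\pm1\}$ has probability above $1-\eta^2$. For any two directions, this set contains a whole two-dimensional face of $Q$ in those directions. Otherwise its complement would have probability at least $\eta^2$ conditionally on each value of the other coordinates.

Each slope of $\ell_{z,j}$ consequently has modulus at most $\iota$ or at least $1-\iota$. Two large slopes would give a range of at least $4-4\iota>2+2\iota$ on their face, so at most one is large. Deleting the small slopes changes $\ell_{z,j}$ by at most $1/4$. By (15),

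$$\psi(x)=\Lambda_z(\phi^\star(x))\qquad\text{for all regular }(z,x),$$

where each coordinate of the map $\Lambda_z:Q\to Q$ is a constant or a signed input coordinate.

Two different maps of this form disagree with probability at least $\eta^2$ given $Z=z$. Suppose that $z$ and $z^l$ are both good. By (F1), both $(z,X')$ and $(z^l,X')$ are regular with probability at least $1-C\beta$ given $Z=z$. For small enough $\beta$, this forces $\Lambda_z=\Lambda_{z^l}$.

*Step 4: the map does not depend on $z$.* By Markov's inequality, $Z$ is good with probability at least $1-C\delta'$. Generate $Z$ from $hd$ independent uniform variables, one for each bit of $Z_0,\dots,Z_{h-1}$. Changing one of these alters $Z$ only within a fixed set of at most $k^H$ coordinates.

Resample the variables one at a time. This produces a chain from $Z$ to an independent copy of $Z$, all of whose members have the same law. Each step stays in a subcube of dimension at most $k^H$. By (F1), all points of all these subcubes are good with probability at least $1-Cd\delta'$. In that case Step 3 shows that $\Lambda_z$ is constant along the chain.

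Two independent states thus share the same map with probability at least $1-Cd\delta'$. Hence a single map $\Lambda$ satisfies $\mathbb P(W'\ne\Lambda(Z'))\le Cd\delta'$.

If $\Lambda$ is a signed permutation, we are done. If not, some pair of its coordinates omits a value in $\{\pm1\}^2$. By (T4), that value has probability at least $\eta^2-2\tau$ under $W'$. Then $Cd\delta'+2\tau\ge\eta^2$, and the asserted bound exceeds $1$ once $C$ is enlarged. □

### A.5. Proof of Lemma 4

Let $\bar g(z)=\mathbb E[g(X_0)\mid Z_0=z]$ have Fourier coefficients $\hat g(S)$, and put $\rho^S=\prod_{i\in S}\rho_i$. The emissions agree and $Z_0$ is uniform and independent of $U$, so

$$\mathbb E[U_g\mid U]=\sum_S\hat g(S)^2\prod_{i\in S}U_i.$$

The covariance of $\prod_{j\in S}U_j$ with $U_i$ is $\rho^S(1-\rho_i^2)/\rho_i$ if $i\in S$, and zero otherwise. Therefore

$$A_J(g)=\sum_{S\ne\emptyset}\hat g(S)^2\rho^S\Big(1-\sum_{i\in S\cap J}\frac{1-\rho_i^2}{\rho_i(1-\bar\rho^2)}\Big).$$

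Sets that meet $J$ make nonpositive contributions; here we use that the $\rho_i$ are positive. The other sets with $|S|\ge2$ have $\rho^S\le\rho_J^2$. With $\kappa=1-\sum_{i\notin J}\hat g(\{i\})^2$, we obtain

$$A_J(g)\le(1-\kappa)\rho_J+\kappa\rho_J^2\le\rho_J-\gamma(1-\bar\rho)\kappa.$$

These formulas prove part 1.

In part 2 we have $\kappa\le Cs/\gamma$. Let $f=\operatorname{sign}\bar g$, with $\operatorname{sign}0=1$, and $\ell=\sum_{i\notin J}\hat g(\{i\})z_i$. Since $\mathbb E|\bar g|\ge\mathbb E\bar g^2\ge1-\kappa$,

$$\mathbb P(g(X_0)\ne f(Z_0))\le\kappa/2,\qquad\|f-\bar g\|_2^2\le\kappa,\qquad\|\bar g-\ell\|_2^2\le\kappa.$$

By (B3), $\operatorname{dist}(g,g_i^\star)\le C\kappa$ for some $i$. If $i\in J$, then $z_i$ is orthogonal to $\ell$. This forces $\kappa\ge c$, in which case the claim is trivial.

For part 3, choose the sign of $g$ so that $g=g_i^\star-2e$, where $e=g_i^\star\mathbf 1\{g\ne g_i^\star\}$ is nonzero with probability $\delta$. Expanding $U_g$ and applying (B2) to $\mathbb E[e(X_0)\mid Z_0]$ gives

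$$\mathbb E[U_i-U_g]=4\rho_i\delta-4\,\mathbb E[e(X_0)e(X_1)]\ge4\gamma\delta-4\delta^{2/(1+\bar\rho)}\ge2\gamma\delta.\qquad\square$$

### A.6. Proof of Theorem 3

*Upper bound.* Put $\delta_2=c\varepsilon t/d$, $\alpha'=\alpha/(3\lceil1/t\rceil)$ and $n_0=\lceil(2/\gamma)^Cd\varepsilon^{-1}\log(|\mathcal G|/\alpha')\rceil$. Suppose that at the start of a round the list consists of features $g_i$, $i\in J$, with $\operatorname{dist}(g_i,g_i^\star)\le\delta_2$. Each of the following events has probability at least $1-\alpha'$.

(i) *We have $|\hat A-A_J|\le t$ on $\mathcal G$.* The variable $V=\sum_{i\in J}(U_i-\rho_i)$ is sub-Gaussian with variance proxy $d$, and $|U_gV|=|V|$. With the true $U_i$, the sample covariances are therefore uniformly accurate to $C\sqrt{d\log(|\mathcal G|/\alpha')/n_0}$. Using the listed features changes them by at most twice the sample mean of $\sum_{i\in J}|U_{g_i}-U_i|$. This variable lies in $[0,2d]$ and has mean at most $4d\delta_2$. By Bernstein's inequality, its sample mean is at most $8d\delta_2+Cd\log(1/\alpha')/n_0$.

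(ii) *All sample distances in $\mathcal G$ are accurate to $\delta_1/10$.* This follows from Hoeffding's inequality.

(iii) *The sample mean of $U_i-U_g$ is positive whenever $\delta_2<\operatorname{dist}(g,g_i^\star)\le\delta_1$.* At distance $\delta$, this bounded variable has mean at least $2\gamma\delta$ and second moment at most $8\delta$. Bernstein's inequality bounds each failure probability by $\exp(-c\gamma^2\delta_2n_0)$, and there are at most $|\mathcal G|^2$ pairs $(g,i)$.

Assume all three. By (i) and Lemma 4, every collected feature has $A_J\ge\rho_J-5t$ and lies within $\delta_1/10$ of some $g_i^\star$ with $i\notin J$. Moreover, every $g_i^\star$ with $i\notin J$ and $\rho_i\ge\rho_J-t$ is collected.

Distinct true factors are at distance $1/2$, so by (ii) the groups correspond to distinct new factors. The ball searched for factor $i$ contains $g_i^\star$ and lies within distance $\delta_1$ of it. By (iii), the feature added is within $\delta_2$ of $g_i^\star$.

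The hypothesis on the list is thus preserved, and $\rho_J$ drops by at least $t$ unless the list is complete. After at most $\lceil1/t\rceil$ rounds all factors are found, with total error at most $d\delta_2\le\varepsilon$.

*Lower bound.* Draw independent uniform signs $s_{ij}$ for $i\le d$ and $j\le T$. With probability $1-16\varepsilon$, an observation shows the state itself. Otherwise it shows a uniform tag $(i,j)$, together with the state whose $i$th bit has been multiplied by $s_{ij}$. There are $2^T$ possible decoders for each bit, so $|\mathcal G|=d2^T$.

If an encoder has error at most $\varepsilon$, its values on untagged observations determine its signed permutation, which the learner can then undo. So we may take $\sigma$ to be the identity.

With at most $dT/(64\varepsilon)$ pairs, each tag is unseen with probability at least $1/2$. The error contributed by tagged observations then has mean at least $4\varepsilon$ and is at most $16\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $1/5$. □
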